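# A perimeter law for high-resolution recovery from Fourier samples and training data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Fourier samples a training set can replace when the signals are not perfectly aligned. The signal is an arbitrary random field translated by an independent shift with a smooth density. The reconstruction is affine in the measurements, but may depend on the training data in any way. For every finite sampling pattern, we show that the number of unsampled coefficients that can be recovered is at most a constant times the perimeter of the pattern, measured at the scale of the logarithm of the signal-to-noise ratio. For shifts smaller than a quarter of the field of view, this order is attained for every pattern. We then consider generalized sampling in functional principal components (GS-FPCA) from low-frequency data. For a class of fields that includes random edges, we find its sharp stable sampling rate and its exact asymptotic risk. Even with the true components and the best rank, this risk exceeds that of the partial Fourier sum by an explicit factor.

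## 1 Introduction

Let $D:=\mathbb R^d/\mathbb Z^d$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2(D;\mathbb C)$. Let $\psi_k(u):=e^{2\pi\mathrm ik\cdot u}$, $k\in\mathbb Z^d$, and $f_k:=\langle f,\psi_k\rangle$. We consider a random field

$$F=G(\cdot-S),\tag{1}$$

where $G$ is any random field with $\mathbb E\|G\|^2<\infty$, and the alignment error $S$ is independent of $G$ and has density $\nu$. We wish to recover $F$ from

- (i) noisy Fourier coefficients on a finite, non-empty pattern $\Lambda\subseteq\mathbb Z^d$ of size $q$,
$$b_k:=F_k+W_k,\quad k\in\Lambda,\tag{2}$$
where the $W_k$ are i.i.d. complex Gaussian with mean zero and variance $\sigma^2>0$, independent of $F$; and
- (ii) a training set of any size and resolution, independent of $F$ and of the noise.

Gataric (2021) proposed to estimate the mean of $F$ and the span $\mathcal E_m$ of its first $m$ functional principal components from (ii), and then to fit (i) by least squares. This method is called GS-FPCA. Its analysis rests on two conditions: $F$ should be nearly of rank $m$, and the angle between $\mathcal E_m$ and $\mathcal F_\Lambda:=\mathrm{span}\{\psi_k:k\in\Lambda\}$ should stay away from $\pi/2$. Under these conditions, resolution can be raised by enlarging the training set while $q$ stays fixed.

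In this paper, we ask how many samples the training set can replace under model (1). Let $|\partial\Lambda|$ be the number of nearest-neighbour edges of $\mathbb Z^d$ with exactly one endpoint in $\Lambda$. For $L\ge1$, define the perimeter at scale $L$ by

$$\mathrm{Per}_L(\Lambda):=\min_{\Lambda'\subseteq\mathbb Z^d\text{ finite}}\bigl\{|\Lambda\triangle\Lambda'|+L|\partial\Lambda'|\bigr\}.\tag{3}$$

We show that, at signal-to-noise ratio $\rho$, no reconstruction that is affine in (2) recovers more than $C_\nu\mathrm{Per}_{\log\rho}(\Lambda)$ unsampled coefficients. The constant does not depend on $G$, $\Lambda$ or $\rho$, and for small shifts there is a matching lower bound for every $\Lambda$. For a cube of low frequencies, an infinite training set is therefore worth at most of order

$$\min\{q,\ q^{1-1/d}\log\rho\}$$

additional samples. It follows that the low-rank and angle conditions work against each other. Under an asymptotic assumption on the covariance, we also locate the exact ratio $m/q$ at which the angle condition fails, and compute the resulting loss.

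### 1.1 Motivation and relation to previous work

Generalized sampling was developed by Adcock and Hansen (2012) and Adcock et al. (2013). Its central quantity is the stable sampling rate, the number of samples needed for the angle condition. For low-frequency data this rate is linear for wavelets (Adcock et al., 2014a) and quadratic for polynomials (Adcock et al., 2014b). Near-linear rates hold much more generally if the samples may be drawn at random (Finotti and Santacesaria, 2026). For principal components, Gataric (2021) assumes the angle condition and checks it numerically. Here we derive its threshold from the covariance.

Limits of super-resolution have been studied for smoothness priors by Baker and Kanade (2002), and for learned priors by Lin et al. (2008), whose bound is evaluated by sampling natural images. Alignment is a recognized practical issue in face hallucination (Liu et al., 2007). Optimal affine recovery maps are studied by Cohen et al. (2020), and linear prediction of missing Fourier data is widely used in MRI (Haldar and Setsompop, 2020). We are not aware of an earlier bound on the number of predictable coefficients that is uniform in the signal law and sharp for every pattern.

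Our problem reduces to the extrapolation of a stationary field on $\mathbb Z^d$ with spectral density $\nu$, and thus to a trace of Toeplitz matrices. For a fixed noise level and dilates of a fixed domain, surface-order terms in such traces belong to the classical Szegő theory (Widom, 1960). We need the noise to decrease as $q$ grows, and then the elementary bound of order $\rho|\partial\Lambda|$ is too weak. When $\nu$ is a normalized indicator function, the trace is a smoothed count of the intermediate eigenvalues of a Fourier concentration operator. Such counts have been estimated by Landau and Widom (1980), Marceca et al. (2023) and Kulikov and Dam Larsen (2026), among others. Those estimates assume some regularity of the boundary and carry additional logarithms of the size of the domain. We treat smooth $\nu$, for which the trace is no longer such a count, and obtain matching bounds with no assumption on $\Lambda$.

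Several of our tools come from elsewhere. The upper bound adapts the variance estimate for orthogonal polynomial ensembles, in which multiplication by a coordinate almost preserves the space; see Breuer and Duits (2014) and Berman and Ortega-Cerdà (2018). The lower bound combines analytic extrapolation, in the spirit of Demanet and Townsend (2019), with a covering argument like that of Krylov and Safonov (1980). The functional (3) is a lattice form of the $L^1$–TV energy of Chan and Esedoglu (2005). Section 4 uses discrete versions of standard semiclassical arguments (Zworski, 2012), and its eigenvalue asymptotics are of classical type (Widom, 1963).

Section 2 defines the gain from training and reduces it to a deterministic quantity. Section 3 gives the perimeter law, and Section 4 analyzes GS-FPCA. Section 5 contains two examples and Section 6 a discussion. The proofs are in Appendix A, and Table 1 collects the notation.

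| Symbol | Description |
|---|---|
| $\mathcal F_\Lambda$ | Sampling space, of dimension $q$ |
| $\mathcal E_m$ | Span of the first $m$ eigenfunctions of the covariance $K$ of $F$ |
| $Q_{\mathcal V}$ | Orthogonal projection onto a subspace $\mathcal V$ |
| $\tau_m$ | Tail $\sum_{j>m}\lambda_j$ of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ |
| $s_k$ | Power spectrum $\mathbb E\lvert F_k\rvert^2=\mathbb E\lvert G_k\rvert^2$ |

*Table 1: Notation.*

## 2 Trained affine reconstruction

We call $\tilde F=h+\sum_{k\in\Lambda}b_kh^{(k)}$ a *trained affine reconstruction* if the functions $h,h^{(k)}$ depend only on the training set and on the model. This covers GS-FPCA and its sparse and ridge variants, provided that their tuning parameters are not chosen from $b$. It also covers the best affine estimator for the true law of $F$.

For $l\notin\Lambda$, let $\varepsilon_l:=\min_{c,c_k}\mathbb E|F_l-c-\sum_{k\in\Lambda}c_kb_k|^2$, and define

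$$\mathrm{Gain}(F,\Lambda):=\sum_{l\notin\Lambda:\ s_l>0}\Bigl(1-\frac{\varepsilon_l}{s_l}\Bigr).$$

A coefficient contributes one if it is predicted exactly, and zero if no affine prediction improves on setting it to zero. For $\rho>0$ and $l\notin\Lambda$, define also

$$r_l:=1-\min_{g\in\mathcal F_\Lambda}\Bigl\{\int_D|\psi_l-g|^2\nu+\rho^{-1}\|g\|^2\Bigr\},\qquad\gamma(\Lambda):=\sum_{l\notin\Lambda}r_l.\tag{4}$$

**Lemma 1.** *(a) If $\max_{k\in\Lambda}s_k\le\rho\sigma^2$, then $\mathrm{Gain}(F,\Lambda)\le\gamma(\Lambda)+\|\nu\|_\infty$.*

*(b) If $G$ is deterministic, none of its Fourier coefficients vanishes, and $\min_{k\in\Lambda}s_k\ge\rho\sigma^2$, then $\mathrm{Gain}(F,\Lambda)\ge\gamma(\Lambda)$.*

Thus the most favourable signals are, up to a constant term, the translates of a single template.

### 2.1 GS-FPCA with known principal components

Let $R_m$ be the mean squared error of GS-FPCA when it is given the true mean $\mu$ and the true space $\mathcal E_m$, with ties between eigenvalues broken arbitrarily. The estimator is $\mu+f$, where $f\in\mathcal E_m$ minimizes $\sum_{k\in\Lambda}|b_k-\mu_k-f_k|^2$. Write

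$$\cos\angle(\mathcal E_m,\mathcal F_\Lambda):=\min\{\|Q_{\mathcal F_\Lambda}f\|:f\in\mathcal E_m,\ \|f\|=1\},$$

and set $R_m=\infty$ if this vanishes. Adcock et al. (2013) showed that the noiseless least-squares error is at most $\sec\angle(\mathcal E_m,\mathcal F_\Lambda)$ times the distance of $F-\mu$ from $\mathcal E_m$. The noise contributes $\sigma^2\mathrm{tr}(A^*A)^{-1}$, where $A$ is the restriction of $Q_{\mathcal F_\Lambda}$ to $\mathcal E_m$. Hence

$$\tau_m+\sigma^2\sec^2\angle(\mathcal E_m,\mathcal F_\Lambda)\le R_m\le(\tau_m+m\sigma^2)\sec^2\angle(\mathcal E_m,\mathcal F_\Lambda).\tag{5}$$

The smaller noise term in Theorem 2 of Gataric (2021), of squared order $m\sigma^2/q$, would correspond to variance $\sigma^2/q$ in (2). We do not use that theorem.

## 3 The perimeter law

For $x\in[0,1)$, write $z_j:=e^{2\pi\mathrm iu_j}$ and

$$\omega_j(u):=\frac{z_j-x}{1-xz_j},\qquad\Delta_x(u,v)^2:=\sum_{j=1}^d|\omega_j(u)-\omega_j(v)|^2.$$

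Each $\Delta_x$ is equivalent to the usual metric on $D$. Let $\ell_\nu$ be the infimum over $x$ of the Lipschitz constant of $\sqrt\nu$ with respect to $\Delta_x$. It is finite for every $C^2$ density, since then $|\nabla\nu|^2\le2\|\nabla^2\nu\|_\infty\nu$.

**Theorem 2.** *Let $\Lambda\subseteq\mathbb Z^d$ be finite and non-empty, let $\rho\ge e$, and put $L:=\log\rho$.*

*(a) Suppose that $\sqrt\nu$ is Lipschitz and $\max_{k\in\Lambda}s_k\le\rho\sigma^2$. Then, for every finite $\Lambda'\subseteq\mathbb Z^d$,*

$$\mathrm{Gain}(F,\Lambda)\le\|\nu\|_\infty\bigl(1+|\Lambda\triangle\Lambda'|\bigr)+\tfrac12\ell_\nu^2\bigl\{4+\log(1+\rho\|\nu\|_\infty)\bigr\}|\partial\Lambda'|.\tag{6}$$

*In particular, $\mathrm{Gain}(F,\Lambda)\le C_\nu\mathrm{Per}_L(\Lambda)$, where $C_\nu$ depends only on $\nu$.*

*(b) Suppose that $\nu$ is supported in $[-\delta,\delta]^d$ with $\delta<1/4$, and that $G$ is as in Lemma 1(b). Then $\mathrm{Gain}(F,\Lambda)\ge c\,\mathrm{Per}_L(\Lambda)$, where $c>0$ depends only on $d$ and $\delta$.*

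A template with $s_k=\rho\sigma^2$ on $\Lambda$ is admissible in both parts. If $\nu$ satisfies both hypotheses, the largest possible gain is therefore of order $\mathrm{Per}_{\log\rho}(\Lambda)$, uniformly in $\Lambda$ and $\rho$.

For a cube, $\mathrm{Per}_L(\Lambda)\asymp\min\{q,Lq^{1-1/d}\}$. The upper estimate follows by taking $\Lambda'=\emptyset$ or $\Lambda'=\Lambda$. The lower estimate holds for every pattern by the isoperimetric inequality, since one of $\Lambda\triangle\Lambda'$ and $\Lambda'$ has at least $q/2$ elements. In this sense, low-frequency sampling benefits least from training. At the other extreme, $\mathrm{Per}_L(\Lambda)\ge|\partial\Lambda|/(2d)$, so a scattered pattern admits a gain of order $q$.

The number $1/4$ cannot be increased. Let $d=1$, $\Lambda=\{2,4,\ldots,2q\}$ and $\nu(u)=\nu_0(2u)$, where $\nu_0$ is smooth and concentrated near $1/2$. Then $\nu$ is concentrated near $\pm1/4$, and $r_l=0$ for odd $l$. For even $l$, (4) is the problem for $\nu_0$ and an interval of frequencies. The gain is thus $\mathcal O(L)$, whereas $\mathrm{Per}_L(\Lambda)\ge q$.

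The constant $C_\nu$ grows as the alignment improves. Let $\nu=\delta^{-d}\nu_0(\cdot/\delta)$, where $\sqrt{\nu_0}$ is Lipschitz on $\mathbb R^d$ and supported in $[-1,1]^d$. We check in Appendix A that both $\|\nu\|_\infty$ and $\ell_\nu^2$ are $\mathcal O(\delta^{-d})$. This power of $\delta$ is necessary, because a single sample already gives $\gamma=(\|\nu\|^2-1)/(1+\rho^{-1})$.

### 3.1 Reconstruction error and the angle condition

Let $T(\Lambda,J):=\min_{|\Lambda''|\le J}\sum_{l\notin\Lambda\cup\Lambda''}s_l$. This is the mean squared error of the noiseless partial Fourier sum after the best $J$ frequencies have been added to $\Lambda$.

**Corollary 3.** *Let $\sqrt\nu$ be Lipschitz, and put $J(\rho):=\lceil C_\nu\mathrm{Per}_{\log\rho}(\Lambda)\rceil$.*

*(a) If $\rho\ge e$ and $\max_{k\in\Lambda}s_k\le\rho\sigma^2$, then every trained affine reconstruction satisfies*
$$\mathbb E\|\tilde F-F\|^2\ge T(\Lambda,J(\rho)).$$

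*(b) For every $m\ge1$ with $\tau_m>0$,*

$$\tau_m\ge\tfrac12\cos^2\angle(\mathcal E_m,\mathcal F_\Lambda)\,T(\Lambda,J(\rho_m)),\qquad\rho_m:=\max\Bigl\{e,\ \frac{m}{\tau_m}\max_{k\in\Lambda}s_k\Bigr\}.$$

Part (b) involves no noise. It says that, if the low-rank and angle conditions both hold, then $F$ is already well approximated by a Fourier sum with $J(\rho_m)$ more terms.

These statements depend only on the mean and covariance of $F$. They therefore hold for the circularly symmetric Gaussian measure with the same mean and covariance. For that measure the conditional expectation is affine, so (a) applies to *all* estimators.

Smoothness of $\nu$ can also be relaxed. If $\nu\ge(1-\epsilon)\nu_0$ for a smooth density $\nu_0$, conditioning on $S$ shows that (a) holds with the constant $C_{\nu_0}$ and an extra factor $1-\epsilon$. For a shift that is uniform on a box, any $\epsilon>0$ is possible.

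## 4 GS-FPCA from low-frequency measurements

Let $\Omega$ be the closed unit ball of a norm $|\cdot|_\Omega$ on $\mathbb R^d$, and take $\Lambda=\Lambda_N:=\mathbb Z^d\cap N\Omega$ with $N\to\infty$. Write $T_N:=T(\Lambda_N,0)$ and $K_{kl}:=\langle K\psi_l,\psi_k\rangle$. We assume that $\nu\in C^\infty(D)$ and that, for some $\beta>d$ and each $j\in\mathbb Z^d$,

$$K_{k+j,k}=a_j(k)+o(|k|^{-\beta}),\qquad|k|\to\infty.\tag{7}$$

Here $a_j$ is continuous and positively homogeneous of degree $-\beta$ on $\mathbb R^d\setminus\{0\}$, and $a_0\not\equiv0$.

The function $a(u,\xi):=\sum_ja_j(\xi)\psi_j(u)$ is then continuous and non-negative, as shown in Appendix A. It describes the power of $F$ at position $u$ and frequency $\xi$. Let $a_*$ be its maximum on $D\times\partial\Omega$. For $(U,\Xi)$ uniform on $D\times\Omega$, define

$$X:=\frac{a(U,\Xi/|\Xi|_\Omega)}{a_*}\in[0,1],\qquad\theta_*:=\mathbb EX^{d/\beta},\qquad\kappa:=\frac{\mathbb EX^{d/\beta}}{\mathbb EX}.$$

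**Theorem 4.** *Under these assumptions, the following hold.*

*(a) If $\limsup m/q<\theta_*$, then $\sin\angle(\mathcal E_m,\mathcal F_{\Lambda_N})=\mathcal O(N^{-1})$.*

*(b) If $\liminf m/q>\theta_*$, then $\cos\angle(\mathcal E_m,\mathcal F_{\Lambda_N})=\mathcal O(N^{-M})$ for every $M$.*

*(c) Let $\sigma=\sigma_N=o(N^{-\beta/2})$, with $1/\sigma_N$ bounded by a power of $N$. Then*

$$\min_mR_m=(\kappa+o(1))\,T_N.$$

*The partial sum $\sum_{k\in\Lambda_N}b_k\psi_k$ has risk $(1+o(1))T_N$, and every trained affine reconstruction has risk at least $\{1-\mathcal O(N^{-1}\log N)\}T_N$.*

The stable sampling rate is thus $q\sim m/\theta_*$. Since $d<\beta$, we have $\kappa>1$ unless $X\in\{0,1\}$ almost surely. In particular, $\kappa>1$ whenever $a$ depends on $u$. In that case the partial sum, which uses no training data, is asymptotically optimal among affine methods, while GS-FPCA is not.

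The reason is that the leading components occupy a region $\{(u,\xi):a(u,\xi)>t\}$. Stability requires all of this region to lie inside the sampled band. The position of highest power therefore fixes $t$, and at the other positions GS-FPCA discards frequencies that were measured.

The condition $\sigma=o(N^{-\beta/2})$ says that the noise is small compared with the coefficients at the edge of the band. At higher noise levels, principal components can still help by denoising.

## 5 Examples

### 5.1 A one-dimensional signal with a jump

Let $G(u)=1/2-u$ on $[0,1)$, so that $F$ has a unit jump at $S$. Since $G_k=1/(2\pi\mathrm ik)$ for $k\ne0$, (7) holds with $\beta=2$ and $a(u,\xi)=\nu(u)/(2\pi\xi)^2$. Hence

$$\theta_*=\|\nu\|_\infty^{-1/2}\int_D\sqrt\nu,\qquad\kappa=\|\nu\|_\infty^{1/2}\int_D\sqrt\nu.$$

For a wrapped Gaussian shift with standard deviation $\delta\to0$, these constants satisfy $\theta_*\sim2\sqrt\pi\,\delta$ and $\kappa\to\sqrt2$. The asymptotic loss therefore persists however small the alignment error is.

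### 5.2 A two-dimensional disc phantom

Let $G$ be the indicator of a centred disc whose radius $R$ has a density on $(0,1/2)$. In terms of the Bessel function $J_1$,

$$G_k=\frac{RJ_1(2\pi R|k|)}{|k|}=\frac{\sqrt R}{\pi|k|^{3/2}}\bigl\{\cos(2\pi R|k|-3\pi/4)+o(1)\bigr\},$$

with a uniformly bounded error term. The Riemann–Lebesgue lemma gives (7) with $\beta=3$ and

$$a(u,\xi)=\frac1{4\pi^2|\xi|^3}\,\mathbb E\bigl[R\,\{\nu(u+R\xi/|\xi|)+\nu(u-R\xi/|\xi|)\}\bigr].$$

If $\langle\nu,\psi_j\rangle\ne0$ for some $j\ne0$, then $a_j(\xi)\ne0$ for $\xi\perp j$. Thus $\kappa>1$ for every non-uniform smooth $\nu$, for square and round bands alike.

## 6 Discussion and future work

Our results do not contradict the good reconstructions reported by Gataric (2021). The one-dimensional model there has finite rank and is not of the form (1). For well-aligned images $C_\nu$ is large, so training can be very valuable at moderate $q$. What we show is that, for low-frequency sampling and polynomially small noise, this value grows more slowly than $q$.

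The shift in (1) need not be explicit in the model. If the parts of a phantom receive i.i.d. Gaussian displacements, independently of their shapes, then the average displacement is independent of the relative ones and can serve as $S$.

For non-Gaussian signals, nonlinear decoders can escape the perimeter law. In Section 5.1, the phase of the single measurement $b_1$ determines $S$ with mean error $\mathcal O(\sigma)$. This gives risk $\mathcal O(\sigma)$, which is $o(T_N)$ in the setting of Theorem 4(c). The separation supports the suggestion in Gataric (2021) to replace principal components by autoencoders.

The best constants in Theorem 2 remain to be found. It would also be useful to extend Theorem 4 to empirical principal components, and Theorem 2 to frequencies off the lattice.

## A Proofs of theoretical results

**Proof of Lemma 1.** Since $F_k=G_k\overline{\psi_k(S)}$, the error of an affine predictor of $F_l$ equals

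$$\mathbb E\int_D\bigl|\overline{G_l}\psi_l-\bar c-g\bigr|^2\nu+\sigma^2\sum_{k\in\Lambda}|c_k|^2,\qquad g:=\sum_{k\in\Lambda}\overline{c_kG_k}\,\psi_k.\tag{8}$$

For (b), take $c=0$ and choose the $c_k$ so that $g/\overline{G_l}$ is the minimizer in (4). This gives $\varepsilon_l\le s_l(1-r_l)$.

For (a), work in $\mathcal L_2(\nu)\oplus\mathcal L_2(D)$. Put $y_l:=(\psi_l,0)$, $\mathcal V:=\{(g,\rho^{-1/2}g):g\in\mathcal F_\Lambda\}$ and $\mathcal V':=\mathcal V+\mathbb C(1,0)$. Then $r_l=\|Q_{\mathcal V}y_l\|^2$. By hypothesis, $\sigma^2\sum|c_k|^2\ge\rho^{-1}\mathbb E\|g\|^2$. Hence (8) is at least

$$\mathbb E\,\mathrm{dist}^2(\overline{G_l}y_l,\mathcal V')=s_l\bigl(1-\|Q_{\mathcal V'}y_l\|^2\bigr).$$

If $(h,h')$ is a unit vector spanning $\mathcal V'\ominus\mathcal V$, then $\|Q_{\mathcal V'}y_l\|^2=r_l+|\langle\psi_l,h\nu\rangle|^2$. The last terms sum to at most $\|h\nu\|^2\le\|\nu\|_\infty$. ∎

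**Proof of Theorem 2(a).** We identify bounded functions with multiplication operators. Put $\eta:=1/\rho$ and $w:=\nu+\eta$. For $t\in[0,1]$, let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t:=w^{t/2}\mathcal F_\Lambda$, and let $\Pi_t(u,v)$ be its kernel.

*Step 1: a trace formula.* If $l\notin\Lambda$ and $g\in\mathcal F_\Lambda$, then $\int\psi_l\bar g\nu=\int\psi_l\bar gw$. Expanding (4) gives

$$r_l=\max_{g\in\mathcal F_\Lambda}\bigl\{2\,\mathrm{Re}\langle\sqrt w\psi_l,\sqrt wg\rangle-\|\sqrt wg\|^2\bigr\}=\|\Pi_1\sqrt w\psi_l\|^2.$$

For $l\in\Lambda$, the last expression equals $1+\eta$. Its sum over all $l\in\mathbb Z^d$ is $\mathrm{tr}(\Pi_1w)$. Therefore

$$\gamma(\Lambda)=\mathrm{tr}(\Pi_1\nu)-q=\mathrm{tr}(\Pi_1\nu)-\mathrm{tr}(\Pi_0\nu).\tag{9}$$

*Step 2: interpolation of the weight.* Let $\varphi:=\log w$, and let $A_t:\mathcal F_\Lambda\to\mathcal L_2(D)$ be multiplication by $w^{t/2}$. Differentiating $\Pi_t=A_t(A_t^*A_t)^{-1}A_t^*$ gives

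$$\dot\Pi_t=\tfrac12(\varphi\Pi_t+\Pi_t\varphi)-\Pi_t\varphi\Pi_t.$$

Since $\Pi_t(u,u)=\int|\Pi_t(u,v)|^2\,\mathrm dv$, (9) becomes

$$\gamma(\Lambda)=\frac12\int_0^1\!\!\iint\{w(u)-w(v)\}\{\varphi(u)-\varphi(v)\}\,|\Pi_t(u,v)|^2\,\mathrm du\,\mathrm dv\,\mathrm dt.\tag{10}$$

For $y>y'>0$ and $s:=\log(y/y')$, we have $(y-y')s=(\sqrt y-\sqrt{y'})^2s\coth(s/4)$ and $s\coth(s/4)\le4+s$. Also, the increments of $\sqrt w$ are no larger than those of $\sqrt\nu$. If $\ell$ is the Lipschitz constant of $\sqrt\nu$ with respect to $\Delta_x$, it follows that

$$\{w(u)-w(v)\}\{\varphi(u)-\varphi(v)\}\le\ell^2\{4+\log(1+\rho\|\nu\|_\infty)\}\,\Delta_x(u,v)^2.\tag{11}$$

*Step 3: an estimate that does not depend on the weight.* Let $n_j$ be the number of $k\in\Lambda$ with $k+e_j\notin\Lambda$, so that $|\partial\Lambda|=2\sum_jn_j$. The space

$$(1-xz_j)\,w^{t/2}\,\mathrm{span}\{\psi_k:k\in\Lambda,\ k+e_j\in\Lambda\}$$

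has codimension $n_j$ in $\mathcal V_t$, and multiplication by $\omega_j$ maps it into $\mathcal V_t$. Thus $(I-\Pi_t)\omega_j\Pi_t$ has rank at most $n_j$. It is a contraction because $|\omega_j|=1$. Consequently,

$$\iint|\omega_j(u)-\omega_j(v)|^2|\Pi_t(u,v)|^2\,\mathrm du\,\mathrm dv=2\|(I-\Pi_t)\omega_j\Pi_t\|_{\mathrm{HS}}^2\le2n_j.$$

We sum over $j$, use (10) and (11), and take the infimum over $x$. For every finite $\Lambda$, this gives

$$\gamma(\Lambda)\le\tfrac12\ell_\nu^2\{4+\log(1+\rho\|\nu\|_\infty)\}\,|\partial\Lambda|.\tag{12}$$

*Step 4: changing the pattern.* Adding one frequency adds a rank-one projection to $\Pi_1$. By (9), this changes $\gamma$ by a number in $[-1,\|\nu\|_\infty-1]$. Since $\|\nu\|_\infty\ge1$, we obtain

$$\gamma(\Lambda)\le\gamma(\Lambda')+\|\nu\|_\infty|\Lambda\triangle\Lambda'|.$$

Now (12), applied to $\Lambda'$, and Lemma 1(a) give (6). The last assertion follows because $L\ge1$ and $\mathrm{Per}_L(\Lambda)\ge1$. ∎

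We next check the scaling stated in Section 3. Take $x=1-\delta$, let $|u_j|\le\delta$, and let $z_j,z_j'$ correspond to $u,v$. Then $|1-xz_j|\le8\delta$, so

$$|\omega_j(u)-\omega_j(v)|=\frac{(1-x^2)|z_j-z_j'|}{|1-xz_j||1-xz_j'|}\ge\frac{|z_j-z_j'|}{8(8\delta+|z_j-z_j'|)}.$$

Hence $\Delta_x(u,v)\gtrsim\min\{1,\mathrm{dist}(u,v)/\delta\}$ whenever one of the two points lies in the support of $\nu$. The increment of $\sqrt\nu$ is at most a constant times $\delta^{-d/2}$ times this minimum. Thus $\ell_\nu^2=\mathcal O(\delta^{-d})$.

For the lower bound we need the following lemma. A *cube of side $h$* is a product of $d$ sets of $h$ consecutive integers.

**Lemma 5.** *Let $0<\alpha<\pi/2$ and $b>0$. There exist $\epsilon\in(0,1)$ and $b'>0$, depending only on $d,\alpha,b$, with the following property. Let $f$ be entire with $|f(z)|\le\exp(\alpha\sum_j|\mathrm{Im}\,z_j|)$, and let $B$ be a cube of side $h$. If $|f|\le e^{-bh}$ at all but at most $\epsilon h^d$ points of $B$, then $|f|\le e^{-b'h}$ on $B$.*

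**Proof.** First let $d=1$. Put $\phi(t):=\frac12\log(1+4/t^2)$ and $c:=\pi/2-\alpha$. Since $\int_0^\infty\phi=\pi>2\alpha+c$, we can choose $y\in(0,1/2)$ with

$$2\pi y\le b/2,\qquad\int_{2y}^{1/(2y)}\phi\ge2\alpha+c.$$

Set $\epsilon:=y^2$ and $Y:=yh$, and suppose for now that $h\ge1/\epsilon$. Let $E$ be the set of points of $B$ at which $|f|\le e^{-bh}$.

On the half-plane $\mathrm{Im}\,z>-Y$, the function $\Phi(z):=f(z)e^{\mathrm i\alpha z}$ is bounded by $e^{2\alpha Y}$. Consider the Blaschke product of this half-plane,

$$P(z):=\prod_{k\in E}\frac{z-k}{z-k+2\mathrm iY},$$

and let $P_k$ be the same product with the factor $k$ omitted. Then

$$|P_k(k)|\ge\prod_{n\ge1}\frac{n^2}{n^2+4Y^2}=\frac{2\pi Y}{\sinh2\pi Y}\ge e^{-2\pi Y}.$$

The function $\Psi:=\sum_{k\in E}\Phi(k)P_k/P_k(k)$ agrees with $\Phi$ on $E$ and is bounded by $he^{-bh/2}$ on the half-plane. The maximum principle, applied to the bounded function $(\Phi-\Psi)/P$, gives

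$$|f(l)|\le e^{2\alpha Y}|P(l)|+2he^{-bh/2},\qquad l\in B.$$

Let $l\in B\setminus E$. On one side of $l$ there are at least $(h-1)/2$ points of $B$, of which at most $\epsilon h$ lie outside $E$. Since $\phi$ is positive and decreasing,

$$-\log|P(l)|=\sum_{k\in E}\phi(|l-k|/Y)\ge\int_{\epsilon h+1}^{h/2}\phi(t/Y)\,\mathrm dt\ge(2\alpha+c)Y.$$

Thus $|f(l)|\le e^{-cyh}+2he^{-bh/2}$. This is at most $e^{-b'h}$ for some $b'\in(0,b]$ and all $h\ge h_1$, say. We finally decrease $\epsilon$ below $1/h_1$, so that smaller cubes have no exceptional points.

For $d>1$, use induction. Let $(\epsilon_1,b_1)$ be the constants for dimension $d-1$ and rate $b$. Let $(\epsilon_2,b')$ be those for dimension one and rate $b_1$, and set $\epsilon:=\epsilon_1\epsilon_2$. At most $\epsilon_2h$ of the slices $\{k_d=\text{const}\}$ contain more than $\epsilon_1h^{d-1}$ exceptional points. On all other slices, $|f|\le e^{-b_1h}$. It remains to apply the one-dimensional result on each line in direction $e_d$. ∎

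**Proof of Theorem 2(b).** By Lemma 1(b), it suffices to bound $\gamma(\Lambda)$ from below. For a cube $B$, write $\gamma_B:=\sum_{l\in B\setminus\Lambda}r_l$. The constants $c_i>0$ below depend only on $d$ and $\delta$.

*Step 1: two kinds of predictable frequency.* Suppose that $l\notin\Lambda$ has a neighbour $k\in\Lambda$. Restricting (4) to multiples of $\psi_k$ gives

$$r_l\ge\frac{|\int\psi_{l-k}\nu|^2}{1+\rho^{-1}}\ge\tfrac12\cos^2(2\pi\delta)=:c_0.\tag{13}$$

For a general $l\notin\Lambda$, let $g$ be the minimizer in (4), and put

$$f(z):=\int_{[-\delta,\delta]^d}\{\psi_l(u)-g(u)\}\,e^{-2\pi\mathrm iz\cdot u}\nu(u)\,\mathrm du.$$

The minimum in (4) is at most one. By the Cauchy–Schwarz inequality, $f$ therefore satisfies the growth condition of Lemma 5 with $\alpha=2\pi\delta$. The normal equations read $f(k)=g_k/\rho$ for $k\in\Lambda$. They imply that $f(l)=1-r_l$ and, since $\|g\|^2\le\rho$, that $|f|\le e^{-L/2}$ on $\Lambda$.

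Let $\epsilon,b'$ be given by Lemma 5 with $b=1/4$, and set $c_1:=1-e^{-b'}$. For every cube $B$ of side at most $2L$, we conclude that

$$|B\setminus\Lambda|\le\epsilon|B|\quad\Longrightarrow\quad r_l\ge c_1\ \text{ for all }l\in B\setminus\Lambda.\tag{14}$$

*Step 2: a covering argument.* We claim that, if the side of $B$ is a power of two not exceeding $2L$, then

$$\gamma_B\ge c_2\min\{|B\cap\Lambda|,\ |B\setminus\Lambda|\}.\tag{15}$$

Call a cube *full* if the proportion of its points outside $\Lambda$ is at most $\epsilon/2$. If $B$ is full, (15) follows from (14).

Otherwise, consider the dyadic subcubes of $B$ that are not full but have a full child. They cover $B\cap\Lambda$, because each sampled point is itself a full cube. The maximal ones are disjoint, so it suffices to prove $\gamma_{B'}\ge c_2|B'|$ for each such cube $B'$. Let $h$ be the side of its full child.

If $h<2d/\epsilon$, we use the fact that $B'$ contains both sampled and unsampled points. It then contains an adjacent such pair, so $\gamma_{B'}\ge c_0$ by (13), while $|B'|\le(4d/\epsilon)^d$.

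If $h\ge2d/\epsilon$, enlarge the child to $B'$ through nested cubes, increasing the side by one at a time. Each step raises the unsampled proportion by at most $d/h\le\epsilon/2$. The first cube that is not full therefore has unsampled proportion in $(\epsilon/2,\epsilon]$. By (14),

$$\gamma_{B'}\ge c_1\epsilon h^d/2=c_1\epsilon\,2^{-d-1}|B'|.$$

This proves (15).

*Step 3: choice of $\Lambda'$.* Let $h$ now be the largest power of two not exceeding $L$, and partition $\mathbb Z^d$ into a grid of cells of side $h$. Let $\Lambda'$ be the union of the cells in which at least half of the points are sampled. Summing (15) over the cells gives $|\Lambda\triangle\Lambda'|\le\gamma(\Lambda)/c_2$.

Let $n$ be the number of pairs of cells $C$, $C+he_j$ of which exactly one lies in $\Lambda'$. Then $|\partial\Lambda'|=nh^{d-1}$. To each pair, assign the cube of side $2h$ with the same lowest corner as $C$. This cube contains at least $h^d/2$ sampled points and at least $h^d/2$ unsampled points. Each lattice point lies in the cubes of at most $d2^d$ pairs. By (15),

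$$c_2nh^d/2\le d2^d\gamma(\Lambda).$$

Since $L<2h$, we obtain $\mathrm{Per}_L(\Lambda)\le(1+d2^{d+2})\gamma(\Lambda)/c_2$. ∎

**Proof of Corollary 3.** Conditionally on the training set, the risk is at least $\sum_{l\notin\Lambda}\varepsilon_l=\sum_{l\notin\Lambda}s_l(1-t_l)$, where $t_l\in[0,1]$ and $\sum t_l\le J(\rho)$ by Theorem 2(a). The sum $\sum s_lt_l$ is at most the sum of the $J(\rho)$ largest values of $s_l$, $l\notin\Lambda$. This proves (a). For (b), apply (a) to GS-FPCA with $\sigma^2:=\tau_m/m$, and use the upper bound in (5). ∎

**Proof of Theorem 4.** Write $H:=N^\beta K$ and $Q:=Q_{\mathcal F_{\Lambda_N}}$.

*Step 1: local limits.* With $\hat\nu(k):=\langle\nu,\psi_k\rangle$, we have

$$\mu_k=\hat\nu(k)\,\mathbb EG_k,\qquad K_{kl}=\hat\nu(k-l)\,\mathbb E[G_k\overline{G_l}]-\mu_k\overline{\mu_l}.$$

Since $\hat\nu$ decays rapidly, (7) gives $s_k=a_0(k)+o(|k|^{-\beta})$. Moreover, $|K_{kl}|\le C_M\sqrt{s_ks_l}\,(1+|k-l|)^{-M}$ for every $M$. After changing the constants, we obtain

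$$|K_{kl}|\le C_M(1+|k|+|l|)^{-\beta}(1+|k-l|)^{-M}.\tag{16}$$

In particular, the series defining $a$ converges locally uniformly, and $a$ is continuous.

Let $k_N/N\to\xi\ne0$. By (7) and (16), $\overline{\psi_{k_N}}H(\psi_{k_N}f)\to a(\cdot,\xi)f$ for every trigonometric polynomial $f$. This shows that $a\ge0$. If self-adjoint operators converge on a common core, then their bounded continuous functions converge strongly (Reed and Simon, 1980, Theorems VIII.25 and VIII.20). For every bounded continuous $\chi$, we therefore have

$$\langle\chi(H)\psi_{k_N},\psi_{k_N}\rangle\to\int_D\chi(a(u,\xi))\,\mathrm du.\tag{17}$$

*Step 2: eigenvalues.* If $0\le\chi(t)\le C\min\{1,t\}$ for $t\ge0$, then (16) gives $\langle\chi(H)\psi_k,\psi_k\rangle\lesssim\min\{1,|k/N|^{-\beta}\}$. By (17) and dominated convergence,

$$N^{-d}\,\mathrm{tr}\,\chi(H)\to\iint\chi(a(u,\xi))\,\mathrm du\,\mathrm d\xi.$$

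By homogeneity, the set $\{a>t\}$ has volume $|\Omega|\theta_*(a_*/t)^{d/\beta}$, which is continuous in $t>0$. Approximating the indicator of $(t,\infty)$ from above and below, we obtain

$$\lambda_m\sim a_*\Bigl(\frac{|\Omega|\theta_*}m\Bigr)^{\beta/d},\qquad\tau_m\sim\frac d{\beta-d}\,m\lambda_m.$$

Similarly,

$$T_N\sim N^{d-\beta}\int_{\mathbb R^d\setminus\Omega}a_0=N^{d-\beta}\frac d{\beta-d}\,|\Omega|\,a_*\,\mathbb EX.$$

Since $q\sim|\Omega|N^d$, for $m=\lfloor\theta q\rfloor$ with fixed $\theta>0$ we have

$$N^\beta\lambda_m\to t_\theta:=a_*(\theta_*/\theta)^{\beta/d},\qquad\frac{\tau_m}{T_N}\to\kappa\,(\theta_*/\theta)^{\beta/d-1}.\tag{18}$$

The angle is non-decreasing in $m$, so it suffices to prove (a) and (b) for such $m$.

*Step 3: commutators.* Let $\zeta:\mathbb R^d\to[0,1]$ be Lipschitz and vanish near the origin, and define $Z\psi_k:=\zeta(k/N)\psi_k$. The entries of $[H,Z]$ vanish unless $|k|+|l|\gtrsim N$. By (16), they are $\mathcal O(N^{-1}(1+|k-l|)^{-M})$. Let $Z'$ correspond to a second such function that equals one within a fixed positive distance of the support of $\zeta$. The entries of $[H,Z](I-Z')$ vanish unless $|k-l|\gtrsim N$. Schur's test now gives, for every $M$,

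$$\|[H,Z]\|=\mathcal O(N^{-1}),\qquad\|[H,Z](I-Z')\|=\mathcal O(N^{-M}).\tag{19}$$

*Step 4: proof of (a).* Let $\theta<\theta_*$, and choose $r\in(0,1)$ with $a_*r^{-\beta}<t_\theta$. Let $Q'$ be the projection onto the frequencies with $|k|_\Omega\ge rN$. We first show that

$$\limsup_{N\to\infty}\|Q'HQ'\|\le a_*r^{-\beta}.\tag{20}$$

Let $f=Q'f$ be a unit vector. Partition $\mathbb Z^d$ into a grid of cubes $B$ of fixed side $h$, and let $f^B$ be the part of $f$ with frequencies in $B$. If $f^B\ne0$, pick $k_B\in B$ with $|k_B|_\Omega\ge rN$. By (7), the block of $H$ on $B$ differs from the corresponding block of multiplication by $a(\cdot,k_B/N)$ by $o(1)$, uniformly in $B$. Hence

$$\sum_B\langle Hf^B,f^B\rangle\le a_*r^{-\beta}+o(1).$$

Average this inequality over the $h^d$ translates of the grid. The left side becomes the quadratic form with entries $H_{kl}\prod_j(1-|k_j-l_j|/h)_+$, evaluated at $f$. By (16) and Schur's test, it differs from $\langle Hf,f\rangle$ by $\mathcal O(1/h)$, uniformly in $N$ and $f$. Letting $N\to\infty$ and then $h\to\infty$ proves (20).

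Now take $\zeta=0$ on $r\Omega$ and $\zeta=1$ outside $\Omega$, and put $V:=ZQ_{\mathcal E_m}$. Since $Q'Z=Z$ and $H$ commutes with $Q_{\mathcal E_m}$,

$$VH=Q'HQ'V-Q'[H,Z]Q_{\mathcal E_m}.$$

Also $\|VH\|\ge N^\beta\lambda_m\|V\|$, because $H\ge N^\beta\lambda_m$ on $\mathcal E_m$. Thus

$$\bigl(N^\beta\lambda_m-\|Q'HQ'\|\bigr)\|V\|\le\|[H,Z]\|.$$

By (18)–(20), $\|V\|=\mathcal O(N^{-1})$. Finally, $\sin\angle(\mathcal E_m,\mathcal F_{\Lambda_N})=\|(I-Q)Q_{\mathcal E_m}\|\le\|V\|$.

*Step 5: proof of (b).* Let $\theta>\theta_*$, so that $t_\theta<a_*$. Choose $u_0\in D$ and $\xi\notin\Omega$ with $a(u_0,\xi)>t_\theta$. Choose a real $\chi\in C_c^\infty((t_\theta,\infty))$ with $\chi(a(u_0,\xi))=1$. For $k_N/N\to\xi$, put $f:=\chi(H)\psi_{k_N}$. By (18), $f\in\mathcal E_m$ for large $N$. By (17) applied to $\chi^2$, $\|f\|$ has a positive limit. It remains to bound $\|Qf\|$.

Fix $M$, and choose cut-offs $\zeta_0,\ldots,\zeta_M$ with compact supports outside $\Omega$, such that $\zeta_0=1$ near $\xi$ and $\zeta_{j+1}=1$ near the support of $\zeta_j$. Put $y_j(s):=\|Z_je^{\mathrm isH}Q\|$, and note that $y_j(0)=0$. Differentiating $e^{-\mathrm isH}Z_je^{\mathrm isH}Q$ and using (19) gives

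$$y_j(s)\le C\Bigl|\int_0^s\{N^{-1}y_{j+1}(s')+N^{-M}\}\,\mathrm ds'\Bigr|,\qquad j<M.$$

Since $y_M\le1$, iteration yields $y_0(s)\le C'(1+|s|)^MN^{-M}$. Write $\chi(H)=\int\hat\chi(s)e^{\mathrm isH}\,\mathrm ds$, where $\hat\chi$ is a Schwartz function. For large $N$ we have $Z_0\psi_{k_N}=\psi_{k_N}$, and so

$$\|Qf\|\le\|Q\chi(H)Z_0\|=\|Z_0\chi(H)Q\|=\mathcal O(N^{-M}).$$

*Step 6: proof of (c).* We have $q\sigma^2=o(T_N)$, which gives the risk of the partial sum. For $\theta<\theta_*$, (5), (18) and part (a) give

$$R_{\lfloor\theta q\rfloor}/T_N\to\kappa\,(\theta_*/\theta)^{\beta/d-1}.$$

Letting $\theta\uparrow\theta_*$, we obtain $\limsup\min_mR_m/T_N\le\kappa$.

Now let $\theta>\theta_*$. If $m\le\theta q$, then $R_m\ge\tau_{\lfloor\theta q\rfloor}$. If $m>\theta q$, then $R_m\ge\sigma^2\sec^2\angle(\mathcal E_{\lfloor\theta q\rfloor},\mathcal F_{\Lambda_N})$, which tends to infinity by part (b). Using (18) and letting $\theta\downarrow\theta_*$ gives $\liminf\min_mR_m/T_N\ge\kappa$.

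Lastly, Corollary 3(a) applies with $\log\rho=\mathcal O(\log N)$, and $|\partial\Lambda_N|=\mathcal O(N^{d-1})$ by convexity. Since $s_l=\mathcal O(N^{-\beta})$ uniformly for $l\notin\Lambda_N$,

$$T(\Lambda_N,J(\rho))\ge T_N-\mathcal O(N^{d-1-\beta}\log N).$$

As $T_N\asymp N^{d-\beta}$, the last assertion follows. ∎
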